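\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\lcm}{lcm}

\title{Private Information Retrieval from Reed-Solomon Coded Databases\\ by a Single Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Freij-Hollanti, Gnilke, Hollanti and Karpuk showed that a database stored with an $[n,k]$ generalized Reed-Solomon code admits Private Information Retrieval (PIR) at rate $\frac{n-(k+t-1)}{n}$ against any $t$ colluding servers, for $1\le t\le n-k$. We give a short proof in which the user interpolates one polynomial and evaluates it at one point of an extension field, and the resulting value is the desired file. No schedule of downloaded symbols and no successive cancellation are needed, and the storage field and file size are unchanged. We also show that their more general rate $(d_{C\star D}-1)/n$, for a linear storage code $C$ and a retrieval code $D$ of full support, follows from their retrieval step by a dimension count.
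\end{abstract}

\section{Introduction}

In private information retrieval (PIR), a user downloads one of $m$ files from a collection of servers while keeping its index secret. The problem goes back to Chor, Goldreich, Kushilevitz and Sudan \cite{CGKS}, whose servers hold identical copies of the data. In the coded version, the files are spread over $n$ servers by an $[n,k]$ storage code, and any $t$ servers may collude by pooling their queries. Efficiency is measured by the rate, the size of a file divided by the size of the download.

Tajeddine, Gnilke and El Rouayheb \cite{TGE} obtained the rates $\frac{n-k}{n}$ for $t=1$ and $\frac1n$ for $t=n-k$ with maximum distance separable storage codes. Freij-Hollanti, Gnilke, Hollanti and Karpuk \cite{FGHK} covered the whole range $1\le t\le n-k$ for generalized Reed-Solomon (GRS) codes, with rate
\[
\frac cn,\qquad c=n-(k+t-1).
\]
This is the theorem that we prove again here. Higher rates are possible for a fixed number of files, see \cite{SJ,SZ}, and we make no claims about capacity.

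The proofs known to us all have to reconcile two numbers: a row of a file has $k$ symbols, whereas a round of queries delivers $c$. In \cite{FGHK} each round recovers $c$ stored symbols by erasure decoding in a star product code, and a cyclic schedule distributes these among the rows. Tajeddine, Gnilke, Karpuk, Freij-Hollanti and Hollanti \cite{TGKFH} replace the schedule by shifted monomials and decode recursively, subtracting in each round what the earlier rounds have revealed. Jia and Jafar \cite{JJ} combine Cauchy-Vandermonde matrices with successive cancellation, over a field of size at least $n+c$.

In Section \ref{sec:grs} we let a field extension reconcile the two numbers. A file of $N=sc$ symbols is regarded as one element of $\F_{q^N}$, and $s$ rounds of queries as one query over the subfield $\F_{q^s}$. The responses are then values of a single polynomial $R$ of degree less than $n$, and the file is $R(\theta)$, where $\theta$ generates $\F_{q^N}$. The proof uses only interpolation and the existence of these fields. It gives the rate $c/n$ for every GRS code and every $1\le t\le n-k$, with the field and file size of \cite{FGHK} (Theorem \ref{thm:main}). The one case $N=1$, where there is no extension, is ordinary additive sharing.

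The GRS result is derived in \cite{FGHK} from a statement about a general storage code $C$ and retrieval code $D$, under a side condition on $C$. Freij-Hollanti, Gnilke, Hollanti, Horlemann-Trautmann, Karpuk and Kubjas \cite{trans} removed that condition by constructing disjoint information sets and scheduling the downloads among them. In Section \ref{sec:general} we prove the general statement too, for any $D$ of full support and without the side condition (Theorem \ref{thm:general}). Here we keep the retrieval step of \cite{FGHK}, and replace the information sets and the schedule by a dimension count. The two sections are independent.

The ingredients of Section \ref{sec:grs} have a history. Polynomial queries appear already in \cite{CGKS}. Our queries are shares in the variant of Shamir's scheme \cite{Shamir} due to Chen, Cramer, de Haan and Cascudo \cite{CCHC}, where the secret is the value at a point of an extension field. Such points are used for homomorphic secret sharing by Fosli, Ishai, Kolobov and Wootters \cite{FIKW}, and for PIR from replicated data by Kruglik, Dau, Kiah and Wang \cite{KDKW}. Gao, Fang, Xu and Wen \cite{GFXW} use irreducible polynomials to save rational points in secure PIR. Concatenating the rows of a file into one polynomial is an idea of \cite{TGKFH}. The contribution here is the use of the tower $\F_q\subseteq\F_{q^s}\subseteq\F_{q^N}$ to retrieve a coded file in one step, which we have not seen elsewhere.

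\section{Algebraic Preliminaries}

\subsection{Basic Definitions}

We write $[n]=\{1,\dots,n\}$, and $K[z]_{<r}$ for the polynomials of degree less than $r$ over a field $K$. Such a polynomial is determined by its values at any $r$ distinct points, and these values can be prescribed freely.

Given distinct $\alpha_1,\dots,\alpha_n\in\F_q$, nonzero $v_1,\dots,v_n\in\F_q$ and $1\le k\le n$, the associated \emph{GRS code} is
\[
GRS_k(\alpha,v)=\{(v_jf(\alpha_j))_{j\in[n]} : f\in\F_q[z]_{<k}\}.
\]

The remaining notions are needed only in Section \ref{sec:general}. A linear code $C\subseteq\F_q^n$ has dual $C^\perp$ and minimum distance $d_C$, which is $\infty$ for the zero code. It has \emph{full support} if no coordinate vanishes on all of $C$, or equivalently if $d_{C^\perp}\ge2$. The \emph{star product} $C\star D$ is the span of the coordinatewise products $y\star g$ with $y\in C$ and $g\in D$.

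\subsection{Extension Fields}

We use the standard facts that $\F_{q^N}$ is generated over $\F_q$ by one element, and contains $\F_{q^s}$ whenever $s$ divides $N$ \cite[Chapter 2]{LN}.

\begin{lemma}\label{lem:tower}
Let $N=sc>1$, and let $K=\F_{q^s}\subseteq L=\F_{q^N}=\F_q(\theta)$. Then
\begin{itemize}
\item[(i)] $1,\theta,\dots,\theta^{N-1}$ is a basis of $L$ over $\F_q$, and $\theta\notin\F_q$;
\item[(ii)] every element of $L$ equals $h(\theta)$ for some $h\in K[z]_{<c}$.
\end{itemize}
\end{lemma}

\begin{proof}
The element $\theta$ generates $L$ over both $\F_q$ and $K$, so its degrees over these fields are $N>1$ and $N/s=c$.
\end{proof}

\section{The Storage and Retrieval Model}

The model is that of \cite{FGHK}. The files are matrices $x^1,\dots,x^m\in\F_q^{b\times k}$. A generator matrix $G_C$ of a linear $[n,k]$ code $C$ encodes them as $y^\ell=x^\ell G_C$, and we write $y^{\ell,a}\in C$ for row $a$ of $y^\ell$. Server $j$ holds column $j$ of every encoded file, that is, the vector
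\[
y_j=\big(y^{\ell,a}(j)\big)_{\ell\in[m],\,a\in[b]}\in\F_q^{mb}.
\]

\begin{definition}
In a \emph{linear PIR scheme over $\F_q$ with $s$ iterations}, a user who wants $x^i$ draws random queries $q_{j,1},\dots,q_{j,s}\in\F_q^{mb}$ for each server $j$, independently of the files. Server $j$ returns the $s$ inner products $\langle q_{j,u},y_j\rangle$, and the responses must always determine $x^i$. The \emph{rate} is $\frac{bk}{ns}$.
\end{definition}

\begin{definition}
A scheme \emph{protects against $t$ colluding servers} if, for each $T\subseteq[n]$ of size $t$, the joint distribution of all queries sent to $T$ is the same for every $i$.
\end{definition}

Such queries have zero mutual information with $i$, which is how the condition is phrased in \cite{FGHK}.

It will be convenient to send $s$ queries at once. Fix a basis $\omega_1,\dots,\omega_s$ of $K=\F_{q^s}$ over $\F_q$. A vector $q_j\in K^{mb}$ is uniquely of the form $\sum_u\omega_uq_{j,u}$ with $q_{j,u}\in\F_q^{mb}$, and
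\begin{equation}\label{eq:pack}
\langle q_j,y_j\rangle=\sum_{u=1}^s\omega_u\langle q_{j,u},y_j\rangle .
\end{equation}
Thus one query over $K$ is the same thing as $s$ iterations over $\F_q$. The stored data are unchanged, and the servers compute only in $\F_q$.

\section{A One-Query Scheme for GRS Codes}\label{sec:grs}

Throughout this section $C=GRS_k(\alpha,v)$, $1\le t\le n-k$, and $c=n-(k+t-1)$. Each encoded row has the form
\[
y^{\ell,a}=\big(v_jf^{\ell,a}(\alpha_j)\big)_{j\in[n]},\qquad f^{\ell,a}\in\F_q[z]_{<k},
\]
so retrieving $x^i$ amounts to finding $f^{i,1},\dots,f^{i,b}$.

\subsection{Scheme Construction}\label{sec:construction}

Let $N=bk=sc>1$, and take $K$, $L$ and $\theta$ as in Lemma \ref{lem:tower}.

\medskip
1. \emph{Queries.} For all $\ell\in[m]$ and $a\in[b]$, independently choose a uniformly random polynomial $Q^{\ell,a}\in K[z]_{<c+t}$ subject to
\begin{equation}\label{eq:query}
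Q^{\ell,a}(\theta)=\begin{cases}\theta^{(a-1)k}&\text{if }\ell=i,\\ 0&\text{if }\ell\ne i.\end{cases}
\end{equation}
Such polynomials exist by Lemma \ref{lem:tower}(ii). Send $q_j=(Q^{\ell,a}(\alpha_j))_{\ell,a}\in K^{mb}$ to server $j$.

\medskip
2. \emph{Responses.} Server $j$ returns
\[
\langle q_j,y_j\rangle=v_jR(\alpha_j),\qquad\text{where}\quad R=\sum_{\ell,a}Q^{\ell,a}f^{\ell,a}\in K[z].
\]

3. \emph{Reconstruction.} Interpolate $R$, and expand $R(\theta)$ in the basis $1,\theta,\dots,\theta^{N-1}$.

\subsection{Proofs of Correctness and Privacy}

\begin{theorem}\label{thm:correct}
The scheme of Section \ref{sec:construction} retrieves $x^i$.
\end{theorem}

\begin{proof}
Since $\deg R\le(c+t-1)+(k-1)=n-1$, the $n$ responses determine $R$. By \eqref{eq:query},
\[
R(\theta)=f^{i,1}(\theta)+\theta^kf^{i,2}(\theta)+\dots+\theta^{(b-1)k}f^{i,b}(\theta).
\]
The coordinates of this element in the basis $1,\theta,\dots,\theta^{bk-1}$ are the coefficients of $f^{i,1},\dots,f^{i,b}$, listed in order.
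\end{proof}

\begin{theorem}\label{thm:private}
The scheme of Section \ref{sec:construction} protects against $t$ colluding servers.
\end{theorem}

\begin{proof}
Let $|T|=t$ and $Z=\prod_{j\in T}(z-\alpha_j)$. Then $Z(\theta)\ne0$ because $\theta\notin\F_q$. Given $\lambda\in L$, Lemma \ref{lem:tower}(ii) provides $h\in K[z]_{<c}$ with $h(\theta)Z(\theta)=\lambda$. Inside $K[z]_{<c+t}$, the map $Q\mapsto Q+hZ$ is a bijection from the polynomials with $Q(\theta)=0$ to those with $Q(\theta)=\lambda$, and it preserves $Q(\alpha_j)$ for $j\in T$. Hence the distribution of $(Q^{\ell,a}(\alpha_j))_{j\in T}$ does not depend on the value prescribed in \eqref{eq:query}. As the $Q^{\ell,a}$ are independent, the joint distribution of the queries to $T$ does not depend on $i$.
\end{proof}

\begin{theorem}[Freij-Hollanti, Gnilke, Hollanti and Karpuk \cite{FGHK}]\label{thm:main}
Let any number of files be stored with $C=GRS_k(\alpha,v)\subseteq\F_q^n$. Let $1\le t\le n-k$ and $c=n-(k+t-1)$, and let $b,s$ be positive integers with $bk=sc$. Then there is a linear PIR scheme over $\F_q$, for files of $b$ rows and with $s$ iterations, that has rate $\frac{n-(k+t-1)}{n}$ and protects against $t$ colluding servers.
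\end{theorem}

\begin{proof}
The rate is $\frac{bk}{ns}=\frac cn$. If $bk>1$, apply Theorems \ref{thm:correct} and \ref{thm:private} together with \eqref{eq:pack}.

If $bk=1$, then $b=k=s=c=1$ and $t=n-1$. Choose $q_1,\dots,q_n\in\F_q^m$ uniformly subject to their sum being the $i$th unit vector. Any $n-1$ of them are independent and uniform, and $\sum_jv_j^{-1}\langle q_j,y_j\rangle$ is the constant $f^{i,1}$.
\end{proof}

\subsection{Remarks on the Construction}

The choice $N=\lcm(c,k)$ gives exactly the values of $b$ and $s$ in \cite{FGHK}, and hence the same file size, upload and download. Nothing is required of $q$ beyond the existence of $C$. The user does have to compute in an extension of degree $N$, which does not depend on the number of files. The case $bk=1$ is included only to match the smallest file size, since $b=s=2$ gives the same rate.

The theorem is phrased in \cite{FGHK} for one particular choice of queries, each a random word of a GRS retrieval code plus a fixed vector. Our queries are different, but have the same form up to scaling. Let $P$ be the minimal polynomial of $\theta$ over $K$. Then $Q^{\ell,a}=h^{\ell,a}+Pg^{\ell,a}$, with $h^{\ell,a}$ fixed and $g^{\ell,a}$ uniform in $K[z]_{<t}$. Divide $q_j$ by $P(\alpha_j)$, which is nonzero because $P$ is irreducible and $\theta\ne\alpha_j$. The $s$ iterations then consist of independent uniform words of $GRS_t(\alpha,\mathbf 1)$ plus fixed vectors.

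\section{Private Information Retrieval from Arbitrary Linear Codes}\label{sec:general}

A general code has no point $\theta$ to evaluate at, so we follow \cite{FGHK} in downloading stored symbols, $c$ at a time and from distinct servers. The first and last paragraphs of the proof below use known arguments, from \cite{trans} and \cite{FGHK} respectively. The simplification is in the middle paragraph: the symbols can be chosen one by one, without planning ahead.

\begin{theorem}[\cite{FGHK,trans}]\label{thm:general}
Let $C,D\subseteq\F_q^n$ be linear codes with $\dim C=k\ge1$. Let $t,c,b,s$ be positive integers with
\[
t<d_{D^\perp},\qquad c<d_{C\star D},\qquad bk=sc.
\]
Then files of $b$ rows stored with $C$ admit a linear PIR scheme over $\F_q$ with $s$ iterations that has rate $c/n$ and protects against $t$ colluding servers.
\end{theorem}

\begin{proof}
Since $d_{D^\perp}\ge2$, the code $D$ has full support. For each nonzero $y\in C$ there is therefore some $g\in D$ with $y\star g\ne0$. This product has more than $c$ nonzero entries, and so does $y$.

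Let $V$ be the $bk$-dimensional space of $b\times n$ matrices with rows in $C$. We choose $bk$ positions in $[b]\times[n]$, assigning the first $c$ to the first iteration, the next $c$ to the second, and so on. While fewer than $bk$ have been chosen, some nonzero matrix in $V$ vanishes at all of them. It has more than $c$ nonzero columns, so it has a nonzero entry in a column not yet used in the current iteration. Choose that position next. Each choice shrinks the subspace of $V$ vanishing at the chosen positions, so this subspace ends up being zero. Hence the entries of $y^i$ at the chosen positions determine $y^i$, and with it $x^i$.

In each iteration, draw fresh independent uniform words $g^{\ell,a}\in D$. Send $(g^{\ell,a}(j))_{\ell,a}$ to server $j$, adding $1$ to entry $(i,a)$ if $(a,j)$ is a position of this iteration. The vector of responses is the word $\sum_{\ell,a}g^{\ell,a}\star y^{\ell,a}$ of $C\star D$, with the $c$ wanted symbols added at $c$ distinct known coordinates. As $c<d_{C\star D}$, the other coordinates determine this word, and subtracting it leaves the wanted symbols. Finally, if $|T|=t$, then no nonzero word of $D^\perp$ is supported in $T$, so $D$ projects onto $\F_q^T$. The queries to $T$ are thus uniform and independent across iterations, whatever $i$ is.
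\end{proof}

Taking $c=d_{C\star D}-1$ and $t=d_{D^\perp}-1$, whenever both are positive, gives the general rate and protection of \cite{FGHK}. If $D$ does not have full support, no privacy is asserted there either. The last paragraph of the proof applies to any positions that determine the file and lie in distinct columns within each iteration, so it also covers the cyclic choice made in \cite{FGHK}.

Theorem \ref{thm:general} gives a second route to Theorem \ref{thm:main}. For $C=GRS_k(\alpha,v)$ and $D=GRS_t(\alpha,\mathbf 1)$, interpolation shows that $d_{D^\perp}>t$. Moreover $C\star D\subseteq GRS_{k+t-1}(\alpha,v)$, so $d_{C\star D}>n-(k+t-1)$.

\section{An Example with Seven Servers}

We close with an instance of Section \ref{sec:construction} in which $1<t<n-k$, neither of $k$ and $c$ divides the other, and every element of $\F_q$ is an evaluation point.

\begin{example}
Let $q=n=7$ and $k=t=3$, so that $c=2$, $b=2$ and $s=3$. Let $\theta^6=3$. Then $\theta$ has order $36$, and $7$ has order $6$ modulo $36$, so $\theta$ has degree $6$ over $\F_7$. With $\omega=\theta^2$ we have $K=\F_7(\omega)$ and $P=z^2-\omega$. Since $\theta^3=\omega\theta$, the query polynomials are
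\[
Q^{i,1}=1+Pg^{i,1},\qquad Q^{i,2}=\omega z+Pg^{i,2},\qquad Q^{\ell,a}=Pg^{\ell,a}\quad(\ell\ne i),
\]
with all $g^{\ell,a}$ independent and uniform in $K[z]_{<3}$. Write the two desired rows as
\[
f^{i,1}=x_0+x_1z+x_2z^2,\qquad f^{i,2}=x_3+x_4z+x_5z^2.
\]
The seven responses determine $R$, which has degree at most $6$. Evaluating at $\theta$ is the same as reducing modulo $P$, and
\[
R\equiv(x_0+x_2\omega+x_4\omega^2)+(x_1+x_3\omega+x_5\omega^2)\,z\pmod{z^2-\omega}.
\]
The user reads off all six symbols from a download of $21$. The rate is $2/7$, and no three servers learn anything about $i$.
\end{example}

\end{document}
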